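# Trace pursuit for arbitrary links and dependent predictors in randomly heterogeneous populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency proofs for trace pursuit assume linear conditional means among the predictors, and assume that some omitted active predictor always raises the trace. We replace both assumptions by random heterogeneity between groups. Within a group, the $p$ predictors are independent given an arbitrary latent variable. Their cell probabilities are at least $\sigma$ and receive independent random perturbations of scale $\sigma$. The link is any function of the cells of $s$ active predictors, up to a small uniform error. Let $\sigma$ be fixed, and let the number of groups and the inverse signal strength be $s^{O(s)}$. We recover the active set from $s^{O(s)}\log p$ observations per group in time $s^{O(s)}p^{O(1)}$, provided that enough groups share each link, or that each active predictor matters in $2^{s+1}$ groups. The time is polynomial for $s=O(\log p/\log\log p)$. In that range, time $p^{O(\sqrt s)}$ suffices with no sharing at all. Beyond it, no statistical query algorithm succeeds with polynomially many queries of inverse polynomial tolerance, even for binary predictors, a common link and any number of groups.

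**Keywords:** trace pursuit; variable selection; multi-population data; smoothed analysis; statistical queries

## 1. Introduction

When a study records many more predictors than observations, the first task is usually to find the few that matter. Penalised regression does this within a specified model and can mislead when that model is wrong. Let $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$ be the predictor, $Y$ the response and $W\in\{1,\dots,K\}$ a group label. Model-free selection seeks the smallest $\mathcal A\subseteq\mathcal I=\{1,\dots,p\}$ with

$$Y\perp\!\!\!\perp \mathbf X_{\mathcal A^c}\mid(\mathbf X_{\mathcal A},W).\tag{1}$$

Sufficient dimension reduction (Li 1991; Cook 1998) has supplied stepwise methods for this problem, including correlation pursuit (Zhong et al. 2012) and trace pursuit (Yu, Dong, and Zhu 2016). Huo, Wen, and Yu (2018) carried trace pursuit over to several populations. Their theory rests on a linearity condition for the predictors. It also rests on a coverage condition: while active predictors are missing, one of them must raise the trace by itself. The nonparametric forward method of Azadkia and Chatterjee (2021) needs an assumption of the second kind too. Such assumptions cannot simply be dropped. If $Y$ is a noisy product of $s$ independent uniform signs, statistical query algorithms have cost $p^{\Omega(s)}$ for fixed $s$ (Blum et al. 1994; Kearns 1998).

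Learning theory suggests that variation in the design removes this obstacle. Arpe and Mossel (2008) learned functions of few binary variables from several product distributions. Kalai, Samorodnitsky, and Teng (2009) reached $s=O(\log p)$ in polynomial time under one randomly perturbed product distribution, and Cornacchia, Mikulincer, and Mossel (2025) obtained related results for gradient methods. All these works take the predictors to be independent. The closest result for dependent predictors is that of Chandrasekaran and Klivans (2025), who treat Boolean functions under Markov random fields with a perturbed external field. Their algorithm first learns the dependence graph. Their perturbation differs from ours, and neither result contains the other.

Here we allow an arbitrary, unknown latent dependence structure in each group, and a response that need not be a deterministic function of the predictors. We assume randomly perturbed cell probabilities that are bounded below, and a link that is nearly constant on cells (Conditions 3.1 and 3.2). Write $s$ for a bound on $|\mathcal A|$, $\sigma$ for the perturbation scale, $\delta$ for the signal strength and $\alpha$ for the error probability. Put

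$$G=\frac{K}{\alpha\delta}\Big(\frac s\sigma\Big)^{s}.$$

We prove three results.

1. A forward procedure recovers $\mathcal A$ from $G^{O(1)}\log p$ observations per group in time $(Gp)^{O(1)}$. It suffices that each link occurs in $10s+\lceil\log(1/\delta)\rceil$ groups. The links may instead all be different, if each active predictor matters in $2^{s+1}$ groups (Theorem 3.1).
2. With no sharing between groups, the same sample size suffices with time $G^{O(s/\ell)}p^{O(\ell)}$, for any integer $1\le\ell\le s$ (Theorem 3.2).
3. For statistical query algorithms a factor $s^{\Omega(s)}$ is unavoidable, whatever the number of groups (Theorem 4.1).

Thus, for fixed $\sigma$, latent dependence moves the limit of efficient statistical query selection to $s\asymp\log p/\log\log p$, and that limit is attained.

Section 2 reviews trace pursuit. Section 3 presents the new statistics, the procedures and their consistency. Section 4 gives the lower bound, and Section 5 discusses what remains open. Proofs are in the Appendix.

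## 2. Trace pursuit under the linearity condition

Divide the range of $Y$ into $H$ slices, and let $\mathbf J\in\mathbb R^H$ be the vector of slice indicators. For a working set $\mathcal F$, trace pursuit regresses a candidate $X_j$ linearly on $\mathbf X_{\mathcal F}$ within each group. The gain in the trace of the sliced inverse regression matrix is a weighted sum of squared slice means of the standardised residual (Huo et al. 2018, Theorem 3.1). If $\mathrm E(X_j\mid\mathbf X_{\mathcal F},W)$ is linear in $\mathbf X_{\mathcal F}$, the gain is zero once $\mathcal F\supseteq\mathcal A$.

Without linearity this fails, and perturbing the design does not repair it. Let $\zeta_1,\zeta_2$ be independent uniform signs and $Z=(\zeta_1,\zeta_2,\zeta_1\zeta_2)/4$. Given $Z$, let $X_1,X_2,X_3$ be independent signs with means $Z_j+\mu_j$, and let $Y=X_1X_2$. The predictors are uncorrelated, but $\mathrm{Cov}(X_3,Y)=1/64$ for every admissible $\mu$. The inactive $X_3$ therefore always raises the trace.

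We keep the squared slice means, but change the residuals and the objects being selected.

## 3. Trace pursuit for randomly heterogeneous groups

### 3.1. The test statistics

Let $p\ge2$ and $N=32s$. Partition the range of each predictor into $q\ge2$ cells labelled $0,\dots,q-1$. Let $\xi_j$ be the cell of $X_j$, and put $L=\{1,\dots,q-1\}$. The *link* of group $w$ is $f_w(\mathbf x)=\mathrm E(\mathbf J\mid\mathbf X=\mathbf x,W=w)$, a function of $\mathbf x_{\mathcal A}$. Unmarked norms are Euclidean, and $C$ denotes absolute constants.

**Condition 3.1.** In group $w$, the predictors are independent given a latent variable $Z$, with

$$\Pr(X_j\in\cdot\mid Z,W=w)=Q_{wj}(\cdot\mid Z)+\sum_{a\in L}b_{wja}(\nu_{wja}-\nu_{wj0}),\tag{2}$$

where $\nu_{wja}$ is a probability measure on cell $a$. The perturbations $b_{wja}$ are drawn once, independently, from densities bounded by $1/\sigma$. For all their values, (2) is a probability measure giving each cell mass at least $\sigma$. The law of $Z$, the measures $Q_{wj}$ and $\nu_{wja}$, and the law of $Y$ given $\mathbf X$ do not depend on the perturbations. They are unknown and may vary arbitrarily with $w$.

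In particular $2\le q\le1/\sigma$. Since $Z$ is unobserved, we may take $Y$ to be independent of $Z$ given $(\mathbf X,W)$.

Any baseline design generates such a model. Let $Z$ be a predictor vector with an arbitrary law. Form $\mathbf X$ by redrawing each coordinate independently with probability $\rho$, using cell probabilities $1/q+b_{wja}/\rho$ for $a\in L$. Then generate $Y$ from $\mathbf X$. If $b_{wja}$ is uniform on $[-\rho/(2q^2),\rho/(2q^2)]$, Condition 3.1 holds with $\sigma=\rho/q^2$.

**Condition 3.2.** There are $\delta\in(0,1]$ and functions $g_w$ of $\xi_{\mathcal A}$ with $\|g_w\|\le1$ such that

$$\sup_{\mathbf x}\|f_w(\mathbf x)-g_w(\xi_{\mathcal A})\|\le\eta:=\delta N^{-10s}.$$

Each $j\in\mathcal A$ is *$\delta$-active* in at least one group $w$. This means that $g_w$ differs by at least $\delta$ at some two cell patterns that differ only in coordinate $j$.

For categorical predictors one takes $g_w=f_w$. For uniformly continuous links on a cube, the approximation holds once the cells are small enough, at the price of a smaller $\sigma$.

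We treat $s,\sigma,\delta$ and $\alpha\in(0,1)$ as known rational numbers, and set

$$u=\frac{\alpha}{4K6^s},\quad \beta=\delta N^{-2s},\quad\gamma=\delta N^{-9s},\quad \varepsilon=\gamma u^2\Big(\frac\sigma8\Big)^s,\quad\lambda=\frac{\varepsilon^2}2,\quad\Lambda=2\sigma^{-3s}.$$

These numbers and their reciprocals are at most $G^C$. Given the perturbations, each group supplies an independent random sample of size $2n$, split into two halves. Here $n=\lceil G^{C_0}\log p\rceil$ for a sufficiently large absolute constant $C_0$. Any further observations may be discarded.

Fix one half-sample. For $r\in\mathbb R^n$ and $V\subseteq\mathcal I$, define the vector

$$m_V(r)=\Big(n^{-1}\sum_i r_i\,1\{\xi_{iV}=a'\}\Big)_{a'\in L^V}.$$

For $V=\varnothing$ this is the mean of $r$. Let $\mathcal C$ be a family of *control* sets of size at most $s$, and let $\mathcal S\subseteq\mathcal C$ be a family of nonempty *target* sets. For every $S\in\mathcal S$ and $a\in L^S$, we seek a surrogate residual $r^{S,a}\in\mathbb R^n$ subject to the following constraints.

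**(W1)** $n^{-1}\|r^{S,a}\|_1\le2^{|S|+1}$.

**(W2)** $\|m_S(r^{S,a})-\mathbf 1_a\|_1\le\lambda$, where $\mathbf 1_a$ is the unit vector at $a$. For the other $V\in\mathcal C$,
$$\|m_V(r^{S,a})\|_1\le\lambda\ \text{ if }V\not\supseteq S,\qquad \|m_V(r^{S,a})\|_1\le2\ \text{ if }V\supsetneq S.$$

**(W3)** The matrix $\mathbf R$ with columns $r^{S,a}$ satisfies $n^{-1}\mathbf R^{\mathrm T}\mathbf R\preceq\Lambda\mathbf I+\boldsymbol\Delta$, for some symmetric $\boldsymbol\Delta$ with entries in $[-\lambda,\lambda]$.

This is a convex program in $(\mathbf R,\boldsymbol\Delta)$. It uses only the cells of the predictors occurring in $\mathcal C$, and it does not use the responses. We solve it by a deterministic ellipsoid method, which returns nothing if it has found no solution within a polynomial time limit. Constraint (W2) is in the spirit of the debiasing program of Javanmard and Montanari (2014). Constraint (W3) is the sparse eigenvalue certificate of d'Aspremont et al. (2007).

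The test statistic is

$$t(S,a)=\operatorname{tr}\{\theta^{S,a}(\theta^{S,a})^{\mathrm T}\}=\|\theta^{S,a}\|^2,\qquad\theta^{S,a}=n^{-1}\sum_i r_i^{S,a}\mathbf J_i .$$

**Proposition 3.1.** *(i) For any solution of (W1)–(W3) and any responses, at most $2\Lambda/\varepsilon^2$ pairs $(S,a)$ have $t(S,a)\ge\varepsilon^2$.*

*(ii) Under Condition 3.1, the following holds on a given half-sample with probability at least $1-u$. For all $\mathcal S$ and $\mathcal C$ simultaneously, the ellipsoid method finds a solution in time $(Gp|\mathcal C|)^C$.*

The bound in (i) does not depend on the number of candidates. This keeps the search small even when every predictor is correlated with the response.

### 3.2. The selection procedure

As in Friedman (1991) and Kalai et al. (2009), we grow a family of interactions. A *hierarchy* $\mathcal D$ is a family of subsets of $\mathcal I$ of size at most $s$ that contains $\varnothing$ and is closed under taking subsets. Let $\partial\mathcal D$ consist of its minimal non-members of size at most $s$. Let $\mathcal C(\mathcal D)$ consist of the sets of size at most $s$ that are unions of one member of $\mathcal D$ and at most three members of $\partial\mathcal D$. Then

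$$|\mathcal C(\mathcal D)|\le|\mathcal D|(1+p|\mathcal D|)^3.\tag{3}$$

Independently of everything else, draw a collection $\mathcal B$ of $\lceil2^s\{s+\log(1/u)\}\rceil$ uniformly random subsets of $\mathcal I$. This is a form of colour coding (Alon, Yuster, and Zwick 1995). Both procedures below are built from two steps.

*Forward addition, $\mathrm{Add}_w(\mathcal D)$.* For each $B\in\mathcal B$, solve the program on the first half of group $w$. The targets are the members of $\partial\mathcal D$ contained in $B$, and the controls are the members of $\mathcal C(\mathcal D)$ contained in $B$. Return every $S$ with $t(S,a)\ge\varepsilon^2$ for some $a$ and $B$.

*Backward deletion, $\mathrm{Del}_w(\mathcal D)$.* Solve the program on the second half of group $w$, with targets $\mathcal D\setminus\{\varnothing\}$ and controls $\mathcal D$. Return the union of the sets $S$ with $t(S,a)\ge\beta^2/4$ for some $a$.

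**Forward pursuit across groups, with vote threshold $k$**

1. Let $\mathcal D_0=\{\varnothing\}$.
2. For $w=1,\dots,K$, let $\mathcal D_w=\mathcal D_{w-1}\cup\mathrm{Add}_w(\mathcal D_{w-1})$.
3. Select the predictors that belong to $\mathrm{Del}_w(\mathcal D_K)$ for at least $k$ groups $w$.

**Branching pursuit within groups, with step size $\ell$**

1. For $F\subseteq\mathcal I$, let $\mathcal D(F)=\{S:|S|\le s,\ |S\setminus F|<\ell\}$.
2. In each group $w$, grow a tree with root $\varnothing$. The children of $F$ are the sets $F\cup S$ of size at most $s$ with $S\in\mathrm{Add}_w(\mathcal D(F))$.
3. Let $\mathcal D^w$ be the union of $\mathcal D(F)$ over the nodes of that tree. Select $\bigcup_w\mathrm{Del}_w(\mathcal D^w)$.

We now turn to the theory. Fix a group, drop its index, and expand

$$g(\xi)=\sum_{T\subseteq\mathcal A}g_T(\xi_T),\qquad g_T(\xi_T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g(\xi_{T'},\mathbf 0_{\mathcal A\setminus T'}).\tag{4}$$

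The term $g_T$ vanishes when one of its arguments is $0$. Put $c(T)=\max\|g_T\|$, so that $c(T)\le2^{|T|}$.

For $T\subseteq\mathcal A$ with $T\notin\mathcal D$, let $\kappa(T)$ be the size of a smallest subset of $T$ that is not in $\mathcal D$. Define

$$\omega(T)=c(T)\,N^{2|T|-4\kappa(T)},\qquad\Phi(\mathcal D)=\max_{T\subseteq\mathcal A}\omega(T),\tag{5}$$

with $\omega(T)=0$ for $T\in\mathcal D$. The exponent in (5) lies in $[-2s,2s]$. Enlarging $\mathcal D$ cannot increase any $\omega(T)$.

We say that $\mathcal D$ *captures* the group if $\Phi(\mathcal D)<\delta N^{1-7s}$. If it does not, we call $(T,S)$ a *leading pair* when

$$\omega(T)\ge\Phi(\mathcal D)/N,\qquad S\subseteq T,\qquad S\notin\mathcal D,\qquad|S|=\kappa(T).$$

At least one leading pair then exists, and every leading pair has $S\in\partial\mathcal D$.

Let $\mathcal E$ be the event that Proposition 3.1(ii) holds in all $2K$ half-samples, and that every $U\subseteq\mathcal A$ equals $\mathcal A\setminus B$ for some $B\in\mathcal B$. The second requirement fails with probability at most $2^s\exp(-2^{-s}|\mathcal B|)\le u$. Hence $\Pr(\mathcal E^c)\le(2K+1)u$.

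**Proposition 3.2.** *Assume Conditions 3.1 and 3.2. Let the hierarchy $\mathcal D$ be independent, given $\mathcal B$, of the perturbations and data of group $w$. Outside an event of probability $3^{s+1}u$, the following holds on $\mathcal E$. If $\mathcal D$ does not capture group $w$, then $S\in\mathrm{Add}_w(\mathcal D)$ for every leading pair $(T,S)$.*

This takes the place of the coverage condition. When $B$ hides the predictors in $T\setminus S$, the mean of $\theta^{S,a}$ is a polynomial in their perturbations, with top coefficient close to $g_T$. The weights (5) ensure that the other interactions cannot cancel that coefficient.

**Proposition 3.3.** *Assume Conditions 3.1 and 3.2. Let the hierarchy $\mathcal D$ be computed from $\mathcal B$ and the first halves of the samples. Outside an event of probability $u$, the following holds on $\mathcal E$. If $\mathcal D$ captures group $w$, then $\mathrm{Del}_w(\mathcal D)$ is contained in $\mathcal A$ and contains every predictor that is $\delta$-active in group $w$.*

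**Theorem 3.1.** *Assume Conditions 3.1 and 3.2, with $2\lceil G^{C_0}\log p\rceil$ observations per group. Suppose that one of the following holds.*

*(a) Each of the functions $g_1,\dots,g_K$ occurs at least $10s+\lceil\log(1/\delta)\rceil$ times in this list, and $k=1$.*

*(b) Each $j\in\mathcal A$ is $\delta$-active in at least $2^{s+1}$ groups, and $k=2^s$.*

*Then forward pursuit selects exactly $\mathcal A$ with probability at least $1-\alpha$, in time $(Gp)^C$.*

The probability is over the perturbations, the samples and $\mathcal B$. In (a), one need not know which groups share a link. In (b), no two links need agree.

**Theorem 3.2.** *Assume Conditions 3.1 and 3.2, with $2\lceil G^{C_0}\log p\rceil$ observations per group. For every $K\ge1$ and every integer $1\le\ell\le s$, branching pursuit selects exactly $\mathcal A$ with probability at least $1-\alpha$, in time $G^{Cs/\ell}p^{C\ell}$.*

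Fix $\sigma$ and $\alpha$, and let $K/\delta=s^{O(s)}$. If $s=O(\log p/\log\log p)$, then $G=p^{O(1)}$. The time is then polynomial in Theorem 3.1, and is $p^{O(\sqrt s)}$ in Theorem 3.2 with $\ell=\lceil\sqrt s\rceil$. If $s=o(\log p/\log\log p)$, the total sample size is $p^{o(1)}$.

## 4. A model that attains the computational limit

A *statistical query* specifies group weights $\pi_w\ge0$ summing to one, and a function $\psi(w,\mathbf x,y)\in[-1,1]$. The answer may be any number within a tolerance $\tau$ of $\sum_w\pi_w\mathrm E(\psi\mid W=w)$. Queries may be chosen adaptively and at random. This describes methods that use the data through approximate averages (Kearns 1998).

**Theorem 4.1.** *Let $s=m^2$ with $m$ even, and let $p\ge64s^3$. There are a binary design satisfying Condition 3.1 with $\sigma=1/4$, and a family of links for a binary response, with the following properties.*

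*(i) Each link is common to all groups. It has $s$ active predictors, all $\delta$-active with $\delta=1/(2m)$.*

*(ii) Fix any $K$ and any values of the perturbations, and reveal the law of $\mathbf X$ in every group. Suppose that an algorithm makes $Q$ queries of tolerance $\tau\ge2(25/s)^{s/4}$, and finds $\mathcal A$ with probability at least $1/2$ for every link in the family. Then*
$$Q\ge\tau^2\big(p^{\sqrt s/4}-2\big)/4.$$

Suppose that $s\log s/\log p\to\infty$. Apply the theorem with the largest even square not exceeding $\min(s,p^{1/3}/4)$. Every inverse polynomial tolerance eventually meets its hypothesis, so superpolynomially many queries are needed.

The procedures of Section 3 use raw samples, but in the setting of Theorem 4.1 they can also be run with queries. Replace the averages in (W1)–(W3) by expectations, and take $r^{S,a}$ to be a function of $\xi_B$ bounded by $\sigma^{-s}$, with $B=\mathcal I$ for deletion. By Jensen's inequality, the conditional expectations given $\xi_B$ of the variables (A1) below form a solution. Queries of tolerance $G^{-C}$ give each $\theta^{S,a}$ to within $\varepsilon/4$. The proofs then apply with expectations in place of averages, and with $16\Lambda/\varepsilon^2$ in Proposition 3.1(i). Under the hypotheses of Theorem 3.1, $(Gp)^C$ queries therefore suffice. The order $\log p/\log\log p$ is thus sharp in this query model.

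## 5. Conclusion and discussion

Under Conditions 3.1 and 3.2, random differences between populations can replace both the linearity and the coverage conditions of trace pursuit. Each new group brings perturbations that are independent of the selections made so far. This is what allows Theorem 3.1 to keep one short list where Theorem 3.2 needs a search tree.

We have not determined whether a single group permits time $(Gp)^{O(1)}$, or whether the numbers of groups in Theorem 3.1 can be reduced. The lower bound concerns statistical query algorithms only. For continuous predictors, the cells must shrink as $s$ grows, so the guaranteed range of $s$ is smaller. Finally, the polynomial exponents are large, and we make no claim about practical performance.

## Appendix

There are at most $(pq)^s$ pairs $(S,a)$ with $|S|\le s$ and $a\in L^S$. We use $(1+x)^s-1\le2sx$ for $0\le x\le1/s$. The definitions also give

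$$4^s\lambda\le\gamma/8,\qquad2^{s+1}\eta\le\gamma/8.$$

**Lemma A.1.** *Let $r$ be fixed with $n^{-1}\|r\|^2\le2\Lambda$, as holds for each column of a solution of (W3). If $\mathbf J_1,\dots,\mathbf J_n$ are independent vectors of slice indicators, then*
$$\Pr\Big(\Big\|n^{-1}\sum_i r_i(\mathbf J_i-\mathrm E\mathbf J_i)\Big\|>\varepsilon\Big)\le u(pq)^{-s}.$$

*Proof.* The norm has expectation at most $\|r\|/n\le(2\Lambda/n)^{1/2}$. Changing $\mathbf J_i$ changes it by at most $2|r_i|/n$. By the bounded differences inequality, it exceeds $(1+x)(2\Lambda/n)^{1/2}$ with probability at most $e^{-x^2/2}$. Take $x^2=2\log\{(pq)^s/u\}$ and $C_0$ large. ∎

The next lemma is a version of a small-ball inequality used by Kalai et al. (2009).

**Lemma A.2.** *Let $b_1,\dots,b_d$ be independent with densities at most $1/\sigma$. Let $P$ be a real polynomial that is affine in each variable, with coefficient $v\ne0$ on $b_1\cdots b_d$. Then*
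$$\Pr(|P|\le x)\le\{x(8/\sigma)^d/|v|\}^{1/2}.$$

*Proof.* For every real $y$,
$$\mathrm E|b_d+y|^{-1/2}\le\sigma^{-1}\int_{-\sigma/2}^{\sigma/2}|z|^{-1/2}\,dz=(8/\sigma)^{1/2}.$$
Write $P=b_dP_1+P_0$, with $P_0$ and $P_1$ free of $b_d$. Then $\mathrm E|P|^{-1/2}\le(8/\sigma)^{1/2}\mathrm E|P_1|^{-1/2}$. By induction, $\mathrm E|P|^{-1/2}\le(8/\sigma)^{d/2}|v|^{-1/2}$. Apply Markov's inequality. ∎

**Proof of Proposition 3.1.** (i) Suppose that $M$ pairs have $t\ge\varepsilon^2$, and let $\mathbf R_0$ consist of their columns. By (W3), the largest eigenvalue of $n^{-1}\mathbf R_0^{\mathrm T}\mathbf R_0$ is at most $\Lambda+M\lambda$. Let $y_h\in\{0,1\}^n$ indicate slice $h$, so that $\sum_h\|y_h\|^2=n$. Then
$$M\varepsilon^2\le\sum_h\|n^{-1}\mathbf R_0^{\mathrm T}y_h\|^2\le\Lambda+M\varepsilon^2/2,$$
which proves (i).

(ii) Condition on the perturbations, and define the unobservable variables

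$$e^{S,a}=\prod_{j\in S}\left\{\frac{1\{\xi_j=a_j\}}{\Pr(\xi_j=a_j\mid Z)}-\frac{1\{\xi_j=0\}}{\Pr(\xi_j=0\mid Z)}\right\}.\tag{A1}$$

Given $Z$, the factors are independent. Each has mean $0$, mean absolute value $2$ and absolute value at most $1/\sigma$. Hence $\mathrm E|e^{S,a}|=2^{|S|}$, and for $a'\in L^V$,

$$\mathrm E\big(e^{S,a}1\{\xi_V=a'\}\big)=\begin{cases}0,&V\not\supseteq S,\\ 1\{a'_S=a\}\Pr(\xi_{V\setminus S}=a'_{V\setminus S}),&V\supseteq S.\end{cases}$$

Also $\mathrm E(e^{S,a}e^{S',a'})=0$ when $S\ne S'$. The second moment matrix is therefore block diagonal. Its blocks have order at most $q^s\le\sigma^{-s}$ and entries bounded by $\sigma^{-2s}$, so its norm is at most $\Lambda/2$.

Consider all the variables $|e^{S,a}|$, $e^{S,a}1\{\xi_V=a'\}$ and $e^{S,a}e^{S',a'}$, with index sets of size at most $s$. There are at most $3(pq)^{2s}$ of them, each bounded by $\sigma^{-2s}$. By Hoeffding's inequality, with probability at least $1-u$ all their sample means are within $\lambda\sigma^s/2$ of their expectations.

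On that event, take $r_i^{S,a}=e_i^{S,a}$, and let $\boldsymbol\Delta$ be the sample second moment matrix minus its expectation. Every constraint then holds with slack at least $\lambda/2$, for all $\mathcal S$ and $\mathcal C$. The feasible set thus contains a ball of radius $(Gp|\mathcal C|)^{-C}$. By (W3), it lies in the ball of radius $(Gp|\mathcal C|)^C$ about the origin.

The constraints are $\ell_1$ bounds, entrywise bounds and, after taking a Schur complement, a linear matrix inequality. They admit separation in polynomial time. The ellipsoid method finds a point of such a set in time polynomial in the dimension, the input length and the logarithms of the two radii (Grötschel, Lovász, and Schrijver 1988). ∎

**Proof of Proposition 3.2.** Condition on $\mathcal D$ and $\mathcal B$, and suppose that $\mathcal D$ does not capture the group. Fix one of the at most $3^s$ leading pairs $(T,S)$, and put $U=T\setminus S$. By (5),
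$$c(T)\ge N^{-2s-1}\Phi(\mathcal D)\ge\gamma.$$
Choose $a\in L^T$ with $\|g_T(a)\|=c(T)$. Choose $B\in\mathcal B$ with $\mathcal A\setminus B=U$; if there is none, $\mathcal E$ fails.

*Step 1: bounds on the competing interactions.* Let $V\subseteq\mathcal A\setminus U$ with $U\cup V\notin\mathcal D$. Since $\omega(U\cup V)\le N\omega(T)$,
$$c(U\cup V)\le c(T)\,N^{1-2|S|-2|V|+4\kappa(U\cup V)}.$$
If $V\supsetneq S$, then $U\cup V\notin\mathcal D$ and $\kappa(U\cup V)\le|S|$. Hence

$$c(U\cup V)\le c(T)\,N^{1-2|V\setminus S|}.\tag{A2}$$

Now let $V\notin\mathcal C(\mathcal D)$. Remove minimal non-members of $\mathcal D$ from $V$, one at a time, until the remainder lies in $\mathcal D$. At least four removals are needed, since otherwise $V\in\mathcal C(\mathcal D)$. So $V$ contains four disjoint non-members, and $\kappa(U\cup V)\le|V|/4$. Hence

$$c(U\cup V)\le c(T)\,N^{1-2|S|-|V|}.\tag{A3}$$

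*Step 2: a polynomial in the hidden perturbations.* Condition further on $(Z_i,\mathbf X_{iB})_{i\le n}$ in the first half of group $w$. Condition also on all perturbations of that group except $b=(b_{wja_j})_{j\in U}$. Since $U\cap B=\varnothing$, the law of $(Z_i,\mathbf X_{iB})$ does not involve $b$. The coordinates of $b$ therefore remain independent, with their original densities.

The program for $B$ is now fixed. If it returns no solution, $\mathcal E$ fails. Otherwise write $r=r^{S,a_S}$ and $\theta=\theta^{S,a_S}$.

Given $b$ as well, the $\mathbf J_i$ are independent. The mean of $\mathbf J_i$ is the integral of $f(\mathbf X_{i,\mathcal A\setminus U},\cdot)$ against the product of the measures (2) over $j\in U$. Thus $P(b)=\mathrm E(\theta\mid b)$ is affine in each coordinate of $b$. Its coefficient on the product of all the coordinates is

$$v=n^{-1}\sum_i r_i\int f(\mathbf X_{i,\mathcal A\setminus U},\mathbf x_U)\prod_{j\in U}(\nu_{wja_j}-\nu_{wj0})(dx_j).$$

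*Step 3: this coefficient is large.* By (W1), replacing $f$ with $g$ changes $v$ by at most $2^{|S|+1}2^{|U|}\eta\le\gamma/8$. By (4), the resulting expression is

$$\sum_{V\subseteq\mathcal A\setminus U}\ \sum_{a'\in L^V}m_V(r)_{a'}\;g_{U\cup V}(a_U,a').\tag{A4}$$

The term indexed by $V$ has norm at most $\|m_V(r)\|_1\,c(U\cup V)$. Every such $V$ lies in $B$, so it is a control whenever it belongs to $\mathcal C(\mathcal D)$. There are three kinds of terms.

- By (W2), the term $V=S$ and the controls $V\not\supseteq S$ together give $g_T(a)$, with an error of at most $4^s\lambda\le\gamma/8$.
- By (W2) and (A2), the controls $V\supsetneq S$ contribute at most
$$2N\{(1+N^{-2})^s-1\}\,c(T)\le(4s/N)\,c(T)=c(T)/8.$$
- The sets $V\notin\mathcal C(\mathcal D)$ are nonempty and satisfy $\|m_V(r)\|_1\le2^{|S|+1}$ by (W1). By (A3) they contribute at most
$$2^{|S|+1}N^{1-2|S|}\{(1+N^{-1})^s-1\}\,c(T)\le(8s/N^2)\,c(T)\le c(T)/8.$$

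Since $c(T)\ge\gamma$, we obtain $\|v\|\ge c(T)/2\ge\gamma/2$.

*Step 4: conclusion.* Apply Lemma A.2 to $v^{\mathrm T}P/\|v\|$. This gives
$$\Pr(\|P(b)\|\le2\varepsilon)\le\{4\varepsilon(8/\sigma)^s/\gamma\}^{1/2}=2u.$$
By Lemma A.1, $\|\theta-P(b)\|\le\varepsilon$ except with probability at most $u$. So $t(S,a_S)\ge\varepsilon^2$ except with probability at most $3u$. Summing over the leading pairs completes the proof. ∎

**Proof of Proposition 3.3.** Condition on the perturbations, on $\mathcal D$, and on the predictors in the second half of group $w$. This fixes the surrogate residuals. By Lemma A.1, except with probability $u$, every $\theta^{S,a}$ is within $\varepsilon$ of $n^{-1}\sum_i r_i^{S,a}f(\mathbf X_i)$. Replacing $f$ with $g$ costs at most $2^{s+1}\eta\le\gamma/8$, and gives (A4) with $U=\varnothing$.

Since $\mathcal D$ captures the group, $c(V)<\delta N^{1-5s}$ for every $V\subseteq\mathcal A$ outside $\mathcal D$. By (W1), these sets contribute at most
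$$2^{2s+1}\delta N^{1-5s}\le\beta(8/N^2)^s\le\beta/128.$$
The errors of size $\lambda$ in (W2) contribute at most $4^s\lambda\le\gamma/8$. All the errors listed so far total less than $\beta/4$.

If $S\not\subseteq\mathcal A$, then no $V\subseteq\mathcal A$ contains $S$, and there are no other terms. Hence $\|\theta^{S,a}\|<\beta/4$ and $S$ is discarded. This proves $\mathrm{Del}_w(\mathcal D)\subseteq\mathcal A$.

Let $j$ be $\delta$-active in the group. By (4), $\delta\le2\sum_{T\ni j}c(T)$, so some $T\ni j$ has $c(T)\ge2^{-s}\delta$. Now choose $T\ni j$ to maximise $c(T)N^{|T|}$. Then $c(T)\ge\delta(2N)^{-s}\ge\beta$, and in particular $T\in\mathcal D$.

For $V\supsetneq T$ we have $c(V)\le c(T)N^{-|V\setminus T|}$. By (W2), the controls $V\supsetneq T$ therefore contribute at most $2\{(1+N^{-1})^s-1\}c(T)\le c(T)/8$ to $\theta^{T,a}$. Taking $a$ with $\|g_T(a)\|=c(T)$ gives
$$\|\theta^{T,a}\|\ge\tfrac78c(T)-\tfrac14\beta>\tfrac12\beta.$$
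So $T$ is retained, and $j\in\mathrm{Del}_w(\mathcal D)$. ∎

**Proof of Theorem 3.1.** Adding minimal non-members to a hierarchy gives a hierarchy. Also, $\mathcal D_{w-1}$ depends only on $\mathcal B$ and on earlier groups. We may therefore apply Proposition 3.2 to $\mathcal D_{w-1}$, and Proposition 3.3 to $\mathcal D_K$, in each group $w$. The event $\mathcal E$ and all these conclusions hold except with probability
$$(2K+1)u+K3^{s+1}u+Ku\le\alpha.$$
We work on this event.

(a) Fix one of the functions $g$. Initially its potential satisfies $\Phi\le2^sN^{2s}\le N^{3s}$. Consider a visit to a group with this $g$, made while $g$ is not captured.

If $\omega(T)\ge\Phi/N$, then all the smallest non-members contained in $T$ are added. So either $T$ enters the hierarchy or $\kappa(T)$ increases, and $\omega(T)$ falls by a factor of at least $N^4$. All other weights are already below $\Phi/N$. Thus the visit divides $\Phi$ by at least $N$, and visits to other groups never increase it.

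If $g$ were still uncaptured after $10s+\lceil\log(1/\delta)\rceil$ visits, we would have $\Phi\le\delta N^{-7s}$, a contradiction. So $\mathcal D_K$ captures every group. By Proposition 3.3 and Condition 3.2, the union of the sets $\mathrm{Del}_w(\mathcal D_K)$ is $\mathcal A$.

(b) Whenever $\mathcal D_{w-1}$ does not capture group $w$, a new nonempty subset of $\mathcal A$ enters the hierarchy. This happens at most $2^s-1$ times, so $\mathcal D_K$ captures all but at most $2^s-1$ groups. By Proposition 3.3, an inactive predictor receives at most $2^s-1$ votes. An active predictor receives at least $2^{s+1}-(2^s-1)>2^s$ votes.

Finally, by Proposition 3.1(i), each addition step returns at most $2|\mathcal B|\Lambda/\varepsilon^2\le G^C$ sets. Hence $|\mathcal D_K|\le G^C$. The time bound follows from (3) and Proposition 3.1(ii). ∎

**Proof of Theorem 3.2.** In each group, apply Proposition 3.2 to the at most $2^s$ nonrandom hierarchies $\mathcal D(F)$ with $F\subseteq\mathcal A$. Apply Proposition 3.3 to $\mathcal D^w$. The total failure probability is at most
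$$(2K+1)u+K2^s3^{s+1}u+Ku\le4K6^su=\alpha.$$

The members of $\partial\mathcal D(F)$ are the sets of size $\ell$ disjoint from $F$. Suppose that $F\subseteq\mathcal A$ is a node and that $\mathcal D(F)$ does not capture the group. A leading pair $(T,S)$ then gives a strictly larger node $F\cup S\subseteq\mathcal A$. Starting from the root, we must reach a node for which $\mathcal D(F)$ captures the group. The larger hierarchy $\mathcal D^w$ captures it too. Proposition 3.3 and Condition 3.2 now give exact selection.

Each tree has depth at most $s/\ell$, and each node has at most $G^C$ children. Moreover $|\mathcal D(F)|\le2^s(p+1)^\ell$. The time bound follows from (3) and Proposition 3.1(ii). ∎

**Proof of Theorem 4.1.** *The design.* Form $d=\lfloor p/m\rfloor$ disjoint blocks of $m$ predictors. Give each block an independent latent variable $\zeta$, uniform on $\{-1/4,1/4\}$, and put $\zeta=0$ for any remaining predictors. Given the latent variables, let the $X_j\in\{-1,1\}$ be independent, with
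$$\Pr(X_j=1)=(1+\zeta)/2+b_{wj},$$
where $b_{wj}$ is uniform on $[-1/8,1/8]$. Condition 3.1 holds with $\sigma=1/4$. The conditional mean of $X_j$ is $\zeta+\mu_j$, where $\mu_j=2b_{wj}$ satisfies $|\mu_j|\le1/4$.

*The link on one block.* Define $k_i$ by $\sum_ik_iz^i/i!=1/\cosh(z/4)$. Since $\mathrm Ee^{z\zeta}=\cosh(z/4)$,
$$\sum_{i=0}^l\binom li k_{l-i}\,\mathrm E\zeta^i=1\{l=0\}.$$
Let $h_0(x)=\sum_{U\subseteq\{1,\dots,m\}}k_{m-|U|}\prod_{j\in U}x_j$. On one block, expanding $\prod_{j\in U}(\zeta+\mu_j)$ gives

$$\mathrm Eh_0=\sum_{V}\Big(\prod_{j\in V}\mu_j\Big)\sum_{i}\binom{m-|V|}{i}k_{m-|V|-i}\,\mathrm E\zeta^i=\prod_{j=1}^m\mu_j.\tag{A5}$$

The uniform average of $h_0$ over $\{-1,1\}^m$ is $k_m=4^{-m}E_m$, where $E_m$ is the Euler number. For even $m\ge2$, the classical series for these numbers gives
$$|E_m|=\frac{2^{m+2}m!}{\pi^{m+1}}\big(1-3^{-m-1}+5^{-m-1}-\cdots\big)\ge(2/\pi)^mm!.$$
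Put $h=h_0/\max|h_0|$, the maximum being over $\{-1,1\}^m$. Since $\max|h_0|\ge|k_m|$, in every group and for all perturbations

$$|\mathrm Eh|\le(\pi/2)^m/m!\le(5/m)^m.\tag{A6}$$

By (A5) with $\mu=0$, the function $h$ takes both signs, and its maximum modulus is $1$. Some change of one coordinate therefore changes $h$ by at least $1/m$. By symmetry, this is true for every coordinate.

*The family.* For a union $\mathcal A$ of $m$ blocks, let $h_{\mathcal A}$ be the product of $h$ over those blocks. Let $Y\in\{-1,1\}$ have conditional mean $h_{\mathcal A}(\mathbf X)$, and use its two values as the slices. Setting the other blocks at points where $|h|=1$ shows that each $j\in\mathcal A$ can change the link by at least $1/(\sqrt2\,m)$. This proves (i).

Choose such unions greedily, so that any two share fewer than $m/2$ blocks. There are at least $(d/m)^m$ unions, and each choice excludes at most $2^md^{m/2}$ of them. Since $d\ge p/(2m)$ and $p\ge64m^6$, the resulting family has size
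$$M\ge\{\sqrt d/(2m)\}^m\ge p^{m/4}.$$
Two distinct members differ in at least $m$ blocks, and the blocks are independent within each group. By (A6), in every group,

$$|\mathrm E(h_{\mathcal A}h_{\mathcal A'})|\le(5/m)^{m^2}=(25/s)^{s/2}\le\tau^2/2.\tag{A7}$$

*The query bound.* We follow the argument of Blum et al. (1994). For a given query, let $\mathrm E_0$ refer to its group weights and the same design, with $Y$ an independent uniform sign. Under the link $h_{\mathcal A}$, the query has value $\mathrm E_0\psi+\mathrm E_0(\psi Yh_{\mathcal A})$.

Suppose that the last term exceeds $\tau$ in modulus for $M_0$ members of the family. Sum these terms with the appropriate signs. The Cauchy–Schwarz inequality and (A7) give
$$M_0^2\tau^2\le M_0+M_0^2\tau^2/2,$$
so $M_0\le2/\tau^2$.

Let the oracle answer $\mathrm E_0\psi$ whenever that answer is valid. Fix the random choices of the algorithm, and consider its run when all answers are of this form. That run occurs for all but $2Q/\tau^2$ members of the family, and its output is correct for at most one of them. Averaging over the family and the random choices gives
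$$\frac12\le\frac{1+2Q/\tau^2}{M},$$
which proves (ii). ∎
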